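# Exact Mirror-Free Methods for Polynomial Mirror Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vyas and Bullins (2026) replaced the mirror map in mirror prox by a monotone operator $H$. Under operator relative smoothness, their guarantees stall at an error determined by loop integrals. We remove this error for every strictly monotone polynomial $H$, conservative or not, and for a broad class of mirror maps. Using Jacobians, we obtain a gap of $\tilde O(L/K)$ after $K$ iterations, and accuracy $\epsilon$ after $\tilde O((L/m)\log(1/\epsilon))$ iterations under relative strong monotonicity. These oracle bounds are dimension-free and optimal up to logarithms. The main tool is a martingale inequality showing that every monotone polynomial map carries a potential, up to a polylogarithmic loss. Some condition on $H$ is necessary: relative to the entropy, min-max problems with $L/m=3$ require $\tilde\Omega(d^{1/4})$ queries, even if each query returns all derivatives.

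## 1 Introduction

Given a monotone operator $F$ on a convex set $\mathcal Z\subset\mathbb R^d$, an approximate solution of the variational inequality (VI) is a point $z\in\mathcal Z$ with

$$\langle F(u),z-u\rangle\le\epsilon\qquad\forall u\in\mathcal Z.$$

The convex-concave problem $\min_x\max_y f(x,y)$ corresponds to $F=(\nabla_xf,-\nabla_yf)$.

In minimization, a function that is $L$-smooth and $m$-strongly convex relative to any mirror map can be minimized in $O((L/m)\log(1/\epsilon))$ steps [15]. Vyas and Bullins [23] proposed an analogue for VIs that needs no mirror map. Write

$$e_G(a,b)=\langle G(a)-G(b),a-b\rangle .$$

They call $F$ *$L$-relatively smooth* and *$m$-relatively strongly monotone* with respect to a mirror operator $H$ if

$$m\,e_H(a,b)\le e_F(a,b)\le L\,e_H(a,b)\qquad\forall a,b\in\mathcal Z. \tag{1}$$

This condition sees only the symmetric parts of the Jacobians. The skew parts enter their bounds through loop integrals of $F$ and $H$, which need not vanish as the method proceeds. It has therefore remained unclear whether (1) supports exact convergence at a rate governed by $L/m$. Our contributions are as follows.

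- **Exact, near-optimal rates.** We show that it does whenever $H$ is a monotone polynomial map, a regular gradient, or a sum of the two (Theorem 3.5). The operator $F$ need not be polynomial, and the Hölder constant of its Jacobian enters only logarithmically.
- **Potentials for non-conservative operators.** We prove a dimension-free martingale inequality for monotone polynomial maps (Theorem 3.3). It supplies the potential that a mirror-free analysis lacks.
- **A separation from minimization.** For the entropy, and for $\|\cdot\|_r^r$ with $1<r<2$, every randomized method needs $d^{\Omega(1)}$ local queries when $L/m=3$ (Theorem 5.3). Our upper bounds cover all $r\ge2$, so this threshold is sharp.

The near-optimal method is explicit when the polynomial part of $H$ has degree at most three. In higher degree it uses a dynamic program, and we claim only an oracle bound. A second method uses nothing but proximal steps in $H$ and has cost polynomial in $L/m$ (Theorem 3.6).

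### 1.1 Applications

The motivating application in [23] is the subproblem of third-order min-max methods. We solve it over any compact convex set with $O(\log(1/\epsilon))$ regularized Newton steps, where the constant is absolute (Corollary 4.1). We also solve their coupled quartic example at a rate independent of the coupling matrix.

### 1.2 Related Work

Relative smoothness for minimization was developed in [3, 4, 15]. Cohen, Sidford and Tian [8] obtain exact rates for VIs under relative Lipschitzness. That condition requires a mirror map and bounds the skew part of $F$, and it can fail on the examples of [23, Corollary 5.4]. Non-gradient kernels appear in warped resolvent methods [5, 9], whose correction steps use a Hilbert norm. Chen and Wei [7] treat a gradient plus a known skew linear map.

Optimal higher-order oracle rates for VIs were found in [10, 24, 26]. Antonakopoulos and Wright [2] attain the third-order rate for unconstrained equations using Jacobians and Newton continuation. Aguirre and Ostrovskii [1] rule out acceleration for entropy-smooth minimization. Our lower bound rules out every dimension-free rate for the min-max analogue.

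Several ingredients have classical sources.

- Theorem 2.5 is a relative Korn inequality. Its Euclidean antecedent is John's theorem on rotation and strain [11].
- Algorithm 1 is a form of Nesterov's dual extrapolation [16], and Algorithm 2 follows the pattern of recursive preconditioning [21].
- Building potentials from martingale inequalities goes back to Pisier [19] and Burkholder [6]. See [22] for mirror descent and [12] for quadratic forms.
- The proof of Theorem 3.3 uses the logarithmic cost of triangular truncation [14]. It also uses a moment expansion in the spirit of [20].
- The lower bound uses chains with flat links, as in [10, 24].

## 2 Preliminaries

Throughout, $\mathcal Z$ is compact and convex with Euclidean diameter $D$. The operator $F$ is $C^1$ near $\mathcal Z$ and satisfies (1) with $0\le m\le L$ and $L>0$. When $m>0$ we put $\kappa=L/m$. We abbreviate $e=e_H$.

We write $\mathrm{Sol}(G)$ for the point $z\in\mathcal Z$ with $\langle G(z),z-u\rangle\le0$ for all $u\in\mathcal Z$. It exists and is unique when $G$ is continuous and strictly monotone [13]. For $m>0$, let $z^*=\mathrm{Sol}(F)$.

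A *rigid field* is a map $x\mapsto g+Wx$ with $W^\top=-W$. Adding one to $G$ does not change $e_G$. Let $W_G$ be the skew part of $\nabla G$, and define

$$R_aG(x)=G(a)+W_G(a)(x-a),\qquad G^a=G-R_aG .$$

**Definition 2.1 (Regular and admissible operators).** A monotone $C^1$ map $H:\mathbb R^d\to\mathbb R^d$ is *$\gamma$-regular*, where $\gamma\ge1$, if for all $a,v$ the function $s(t)=v^\top\nabla H(a+tv)v$ satisfies

$$\max_{[0,1]}s\le\gamma\int_0^1s=\gamma\,e(a+v,a).$$

A strictly monotone $H$ is *admissible* if $H=P+\nabla\phi$, where $P$ is a polynomial map of degree at most $p$ that is monotone on $\mathbb R^d$, and $\nabla\phi$ is $\gamma$-regular. Either term may be zero.

**Lemma 2.2.** *Monotone polynomial maps of degree at most $p$ are $4p^2$-regular. For $r\ge2$, the gradient of $\|Ax-b\|_r^r$ is $2^r$-regular. Sums of $\gamma$-regular maps are $\gamma$-regular.*

For admissible $H$ we take $\gamma\ge4p^2$, so that $P$ and $H$ are also $\gamma$-regular. The letters $C,c$ denote constants that depend only on $p$ and $\gamma$.

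**Lemma 2.3.** *If $H$ is $\gamma$-regular, there is $\Gamma=\Gamma(\gamma)\ge1$ such that:*

1. *$e(a+tv,a)\le\gamma t^2e(a+v,a)$ for $t\in[0,1]$.*
2. *$e(a+tv,a+t'v)\le\Gamma e(a+v,a)$ for $|t|,|t'|\le2$.*
3. *$e(x,y)\le\Gamma\,(e(x,a)+e(a,y))$.*
4. *$e(x,y)\le C(\gamma,n)\sum_{i=1}^ne(a+v_i,a)$ for $x,y\in a+\sum_{i=1}^n[-2,2]v_i$.*
5. *$\int_0^1\min(t,1-t)s(t)\,dt\ge e(a+v,a)/(8\gamma)$.*

The generalized Bregman divergence of [23] is $\omega_H(a+v,a)=\int_0^1(1-t)s(t)\,dt$. Part 5 gives $\omega_H\le e\le8\gamma\,\omega_H$, so our bounds can be read in either quantity.

**Definition 2.4 (Logarithmic factor).** We assume one of the following.

- $F$ is a polynomial map. Then $N=\log(2+\deg F)$.
- On $\mathcal Z$, we have $\|\nabla F(a)-\nabla F(b)\|\le L_2\|a-b\|^\nu$ and $e(a,b)\ge\mu\|a-b\|^2$, where $\nu\in(0,1]$ and $\mu>0$. Then $N=\nu^{-1}\log(2+L_2D^\nu/(\mu L))$.

A positive $\mu$ can always be arranged by passing to $H+\mu\,\mathrm{Id}$ and $F+m\mu(\cdot-z_0)$, for any $z_0\in\mathcal Z$. This preserves (1) and increases $e$ by at most $\mu D^2$. When $m>0$, adding the two VIs shows that the new solution $z_\mu$ satisfies $e(z_\mu,z^*)\le\mu D^2$.

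Relative smoothness does not imply relative Lipschitzness. It does once the local rotation is subtracted.

**Theorem 2.5 (Relative Lipschitzness modulo rotations).** *If $H$ is $\gamma$-regular, then for $\Lambda=C(\gamma)LN$,*

$$|\langle F^a(b),u-b\rangle|\le\Lambda\,(e(a,b)+e(b,u))\qquad\forall a,b,u\in\mathcal Z. \tag{2}$$

*If $H$ is admissible, then for some $\beta=\beta(p,\gamma)\ge1$,*

$$|\langle H^a(b),u-b\rangle|\le\beta\,(e(a,b)+e(b,u))\qquad\forall a,b,u\in\mathcal Z. \tag{3}$$

Appendix A contains the proofs for this section.

## 3 Mirror-Free Algorithms

Set $\lambda=4\Gamma\Lambda$ and $\sigma=3\beta^2\gamma\lambda$. Our proximal step is

$$\mathrm{Prox}(z)=\mathrm{Sol}(R_zF+\lambda H^z).$$

This is the step of [23] with a skew linear map added to the mirror operator. The added map is recomputed from the Jacobians at each $z$.

**Lemma 3.1.** *For $z\in\mathcal Z$, the point $w=\mathrm{Prox}(z)$ satisfies $\langle F(w),w-u\rangle\le\sigma\,e(u,z)$ for all $u\in\mathcal Z$.*

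We need to choose the centers $z$ so that these bounds telescope. The divergence $\omega_H$ is unsuitable: it accumulates loop integrals and need not be convex (Example 5.2). We use the following substitute.

**Definition 3.2 (Potentials).** Lower semicontinuous functions $\psi_0,\dots,\psi_K:\mathcal Z\to\mathbb R$ are *potentials of size $A$ at $z_0$* if $\psi_0\ge0$, $\psi_K\le A\,e(\cdot,z_0)$, and

$$\psi_{k-1}\Big(\frac{u+v}2\Big)+e(u,v)\le\frac{\psi_k(u)+\psi_k(v)}2\qquad\forall u,v\in\mathcal Z,\ 1\le k\le K. \tag{4}$$

> **Algorithm 1: Mirror-Free Dual Extrapolation**
>
> **Input:** $z_0\in\mathcal Z$ and potentials $\psi_0,\dots,\psi_K$ at $z_0$.
>
> **For** $k=1,\dots,K$:
> - $z_k\in\arg\min_{u\in\mathcal Z}\ \sum_{j<k}\langle F(w_j),u\rangle+\sigma\psi_k(u)$
> - $w_k=\mathrm{Prox}(z_k)$
>
> **Return** $z_{\rm out}=\frac1K\sum_{k=1}^Kw_k$.

The next theorem is the central step in constructing small potentials.

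**Theorem 3.3 (Martingale inequality).** *Let $P:\mathbb R^d\to\mathbb R^d$ be a monotone polynomial map of degree at most $p$. Every martingale $X_0,\dots,X_n$ on a finite probability space, with $X_0$ constant, satisfies*

$$\mathbb E\sum_{k=1}^ne_P(X_k,X_{k-1})\le C\log^c(2n)\;\mathbb E\,e_P(X_n,X_0),$$

*where $C$ and $c$ depend only on $p$.*

For a gradient, this follows from the additivity of Bregman divergences along martingales. For a general $P$ we use a combinatorial substitute for that identity. In every nonvanishing mixed moment of the increments, the latest time occurs at least twice. One of these two time indices is redundant and can be summed out.

**Corollary 3.4.** *An admissible $H$ has potentials of size $C\log^c(2K)$ at every $z_0$. If $\deg P\le3$, the convex function*

$$\psi_k(z_0+v)=16\gamma\Big(\omega_{\nabla\phi}(z_0+v,z_0)+\tfrac14e_P(z_0+v,z_0-v)\Big),$$

*used for all $k$, gives potentials of size $C$.*

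The potentials depend only on $H$, $\mathcal Z$, $z_0$ and $K$, so they cost no queries to $F$.

**Theorem 3.5 (Operator relative smoothness suffices).** *Let $H$ be admissible. With the potentials of Corollary 3.4, Algorithm 1 uses $2K$ values and $K$ Jacobians of $F$, and*

$$\langle F(u),z_{\rm out}-u\rangle\le\frac{CLN\log^c(2K)}{K}\,e(u,z_0)\qquad\forall u\in\mathcal Z.$$

*If $m>0$, restarting it finds a point $z$ with $e(z,z^*)\le\epsilon\,e(z_0,z^*)$ within*

$$C\kappa N\log^c(2+\kappa N)\,\lceil\log_2(1/\epsilon)\rceil$$

*iterations. If $\deg P\le3$, both bounds hold with $c=0$.*

Unlike Theorems 3.2–3.4 of [23], these bounds have no additive error and involve no measure of conservativity.

Our second method avoids potentials altogether. Put

$$\theta=\frac1{9\Gamma^4},\qquad\tau=\frac\theta{2\Gamma},\qquad m_j=m\Big(1+\frac\tau\beta\Big)^j,$$

and let $J\ge1$ be the least index with $\tau m_J\ge\Lambda$.

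> **Algorithm 2: Recursive Mirror-Free Prox**, $\mathrm{Solve}(j,R,x)$
>
> **Input:** a level $j$, a rigid field $R$, and $x\in\mathcal Z$.
>
> **If** $j=J$, **return** $\mathrm{Sol}(R_xF+(m_J-m)H+R)$.
>
> **Repeat twice:** $x\leftarrow\mathrm{Solve}\big(j+1,\ R-(m_{j+1}-m_j)R_xH,\ x\big)$.
>
> **Return** $x$.

**Theorem 3.6.** *Let $m>0$, and let $H$ be a strictly monotone, $\gamma$-regular operator satisfying (3). Then $x^+=\mathrm{Solve}(0,0,x)$ satisfies $e(x^+,z^*)\le\frac19e(x,z^*)$. The call uses $(2+\kappa N)^{O(1)}$ values and Jacobians of $F$, and equally many VIs for a positive multiple of $H$ plus a rigid field. The exponent depends only on $\gamma$ and $\beta$.*

Appendix B contains the proofs for this section.

## 4 Third-order min-max optimization

Let $\Phi$ be monotone on $\mathbb R^d$ with an $L_3$-Lipschitz second derivative. The third-order subproblem at $z$ is the VI, over a compact convex set of steps $h$, for

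$$F(h)=\Phi(z)+\nabla\Phi(z)h+\tfrac12\nabla^2\Phi(z)[h,h]+M\|h\|^2h .$$

Let $S$ be the symmetric part of $\nabla\Phi(z)$, and put $H(h)=Sh+M\|h\|^2h$.

**Corollary 4.1.** *If $M\ge2L_3>0$, restarted Algorithm 1 reduces $e(h,h^*)$ by a factor $\epsilon$ in $O(\log(1/\epsilon))$ steps, with an absolute constant. Each step solves a VI for a monotone affine map plus a positive multiple of $\|h\|^2h$.*

The comparison between $F$ and $H$ is Nesterov's argument [17], as adapted in [23, Lemma 4.3]. Theorem 3.5 turns it into convergence to the exact solution $h^*$, for arbitrary coupling and constraints. The proof is in Appendix C.

## 5 Examples and Analysis

### 5.1 Examples

**Example 5.1 (Strong coupling).** In the plane, let $H=\mathrm{Id}$ and $F(z)=z+Wz$ with $W$ skew, so that $L=m=1$. Near the solution $0$, the method MFMP-SM of [23] performs $z\mapsto\frac12(I+W^2)z$. This map is repelling when $\|W\|>\sqrt3$.

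Jacobians are needed in general, since in high dimension the first-order complexity grows linearly with the coupling [25]. Theorem 3.5 gives a rate independent of $W$. It likewise solves the quartic problem of [23, Example 5.1] in $O(\kappa\log(1/\epsilon))$ iterations for every coupling matrix.

**Example 5.2 (A non-convex divergence).** For $z=(x,y)\in\mathbb R^2$, let $H(z)=g(z)z$ with $g=5x^4-6x^2y^2+5y^4$. In polar coordinates $g=\rho^4(3+2\cos4\vartheta)$, and in the polar frame

$$\nabla H=\begin{pmatrix}5g&g_\vartheta\\0&g\end{pmatrix}.$$

Away from the origin, $g_\vartheta^2\le\frac{64}5g^2<20g^2$. Hence $H$ is strictly monotone and admissible. However,

$$6\,\omega_H(z,0)=5x^6-x^4y^2-x^2y^4+5y^6$$

has a negative second derivative in $y$ at $(1,0)$.

### 5.2 Analyzing regularity

A *local query* at $z\in\mathcal Z$ returns the germ of $F$ at $z$, and so every derivative that exists there. The operators below are min-max operators on $\mathbb R^d\times\mathbb R^d$.

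**Theorem 5.3 (Lower bounds).** *In each setting below, every randomized algorithm needs the stated number of local queries to find $z\in\mathcal Z$ with $\|z-z^*\|_r<1/4$, with probability above $1/2$ on every instance.*

*(a) Entropy. Let $r=1$, let $\mathcal Z$ consist of pairs of probability vectors with entries at least $1/(4d)$, and let $H(z)=(\log z_i)_i$. With $m=1$ and $L=3$, one needs $\Omega((d/\log d)^{1/4})$ queries, even if $\nabla F$ is $\mathrm{poly}(d)$-Lipschitz.*

*(b) Powers below two. Let $1<r<2$, let $\mathcal Z$ be a product of two unit $\ell_r$ balls, and let $H=\nabla\frac1r\|\cdot\|_r^r$. With $m=1$ and $L=3$, one needs $\Omega_r(d^{(2-r)/(6-2r)})$ queries, even if $\nabla(F-2H)$ is $\mathrm{poly}(d)$-Lipschitz.*

*(c) Dependence on $\kappa$. Take $\mathcal Z$ and $H$ as in (b) with $r=2$. With $m=1$, $L=\kappa$ large and $d\ge\kappa^5$, one needs $\Omega(\kappa)$ queries, even if $\nabla F$ is $\mathrm{poly}(\kappa)$-Lipschitz.*

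In (a), $H$ is conservative and $N=O(\log d)$, so regularity cannot be dropped from Theorem 3.5. If $F$ were a gradient, $O(\log\log d)$ queries would suffice by [15].

For each fixed $r\ge2$, the class described in (b) has Hölder Jacobians with $\mathrm{poly}(d)$ constants. Theorem 3.5, with $\mu$ a small multiple of $D^{-2}$, solves it in $O(\log d)$ queries. The complexity thus jumps from logarithmic to polynomial as $r$ drops below $2$.

Part (c) shows that the dependence on $\kappa$ in Theorem 3.5 is optimal up to logarithms. By the restart argument, so is the rate $1/K$. Appendix D contains the proof.

## 6 Conclusion

Operator relative smoothness gives exact convergence at the near-optimal rate for every polynomial mirror operator, whereas it gives no dimension-free rate for the entropy. Two questions remain open. One is whether potentials can be computed efficiently in high degree. The other is whether Theorem 3.3 extends to all regular monotone operators.

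# Appendix

## A Proofs for Section 2

We use Markov's inequality: a polynomial $f$ of degree at most $p$ satisfies $\max_{[0,1]}|f'|\le2p^2\max_{[0,1]}|f|$.

**Proof of Lemma 2.2.** For a monotone polynomial map, $s$ is a nonnegative polynomial of degree less than $p$. If its maximum is attained at $t_0$, then $s(t)\ge(1-2p^2|t-t_0|)s(t_0)$. Integrating over an interval of length $1/(2p^2)$ on one side of $t_0$ gives $\int_0^1s\ge s(t_0)/(4p^2)$.

In the second case, $s$ is a nonnegative combination of functions $|l(t)|^{r-2}$ with $l$ affine. Each $|l|$ is at least half its maximum on a quarter of $[0,1]$, which gives the constant $4\cdot2^{r-2}$. The last claim follows from subadditivity of the maximum. ∎

**Proof of Lemma 2.3.** We have $e(a+tv,a+t'v)=(t-t')\int_{t'}^ts$, which gives part 1.

By rescaling, $\max_Is\le\gamma|I|^{-1}\int_Is$ on every interval $I$. Hence a subset of $I$ of measure at most $|I|/(2\gamma)$ carries at most half of $\int_Is$. Applying this to the set $\{\min(t,1-t)<1/(4\gamma)\}$ gives part 5. It also shows that $O(\gamma)$ enlargements, each at most doubling the integral, lead from $[0,1]$ to $[-2,2]$. This gives part 2.

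Expanding the inner products gives the identity

$$\sum_{i,j\in\{\pm1\}}e(a+iu,a+jv)=e(a+u,a-u)+e(a+v,a-v).$$

All terms are nonnegative, so part 2 implies part 3.

For part 4, let $q(v)=e(a+v,a)$. Part 2 gives $q(tv)\le\Gamma q(v)$ for $|t|\le2$. Since $a+u+v$ is the midpoint of $a+2u$ and $a+2v$, parts 2 and 3 give

$$q(u+v)\le\Gamma\big(q(2u)+e(a+2u,a+2v)\big)\le C\,(q(u)+q(v)).$$

Induction on $n$ bounds $e(x,a)$ and $e(y,a)$, and part 3 bounds $e(x,y)$. ∎

**Proof of Theorem 2.5.** Let $v_1=b-a$, $v_2=u-a$, $V=[v_1\ v_2]$ and $E=e(a,b)+e(b,u)$. On the triangle $\{\xi\ge0,\ \xi_1+\xi_2\le1\}$, define

$$G(\xi)=V^\top F^a(a+V\xi).$$

At $x=a+V\xi$, the differential form of (1), regularity, and Lemma 2.3(3,4) give

$$v_i^\top\nabla F(x)v_i\le L\,v_i^\top\nabla H(x)v_i\le L\gamma\,e(x+v_i,x)\le C(\gamma)LE .$$

The symmetric part of $\nabla G$ is therefore positive semidefinite, with norm at most some $B=C(\gamma)LE$. Thus $0\le e_G(\xi,\xi')\le B\|\xi-\xi'\|^2$. Moreover, $G(0)=0$ and $\nabla G(0)$ is symmetric.

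Put $\alpha(s)=G_2(s,0)/s$ and $\tilde\alpha(t)=G_1(0,t)/t$. The function $\alpha$ extends continuously to $0$, with $|\alpha(0)|\le B$. Direct expansion gives

$$st\,(\alpha(s)+\tilde\alpha(t))=e_G((s,0),0)+e_G((0,t),0)-e_G((s,0),(0,t)).$$

Hence $|\alpha(s)+\tilde\alpha(t)|\le B(s^2+t^2)/(st)$. Using the pairs $(s,s)$ and $(s/2,s)$ gives $|\alpha(s)-\alpha(s/2)|\le5B$. Consequently, for every $n$ and $s\in(0,1]$,

$$|\alpha(s)-\alpha(0)|\le5Bn+|\alpha(2^{-n}s)-\alpha(0)|. \tag{5}$$

If $F$ is polynomial, so is $\alpha$. Choose $n=O(N)$ with $2^n\ge4(\deg F)^2$. By Markov's inequality, the last term of (5) is at most $\frac12\max|\alpha-\alpha(0)|$. Thus $\max|\alpha-\alpha(0)|\le10Bn$.

In the Hölder case,

$$|\alpha(s)-\alpha(0)|\le L_2(sD)^\nu\|v_1\|\|v_2\|\le\Gamma L_2(sD)^\nu E/\mu .$$

Some $n=O(N)$ therefore makes the last term of (5) at most $\Gamma LE$.

In both cases $|\alpha(1)|\le C(\gamma)LNE$. Since $\langle F^a(b),u-b\rangle=\alpha(1)-G_1(1,0)$ and $0\le G_1(1,0)\le B$, we obtain (2).

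For (3), write $H^a=P^a+\nabla\phi-\nabla\phi(a)$. Since $0\le e_P\le e$, inequality (2) applies to $P$ with $L=1$. For the gradient term, the three-point identity gives

$$\langle\nabla\phi(b)-\nabla\phi(a),u-b\rangle=\omega_{\nabla\phi}(u,a)-\omega_{\nabla\phi}(u,b)-\omega_{\nabla\phi}(b,a).$$

As $0\le\omega_{\nabla\phi}\le e$, its absolute value is at most $\Gamma E$. ∎

## B Proofs for Section 3

**Proof of Lemma 3.1.** The definition of $w$ gives

$$\langle F(w),w-u\rangle\le\langle F^z(w),w-u\rangle+\lambda\langle H^z(w),u-w\rangle .$$

By (2) and Lemma 2.3(3), the first term is at most $\Gamma\Lambda\,e(z,u)+2\Gamma\Lambda\,e(w,u)$.

For the second term, note that $\langle H^z(w),u-w\rangle=\langle H^z(u),u-w\rangle-e(w,u)$. Apply (3) to the points $z$, $u$ and $u+t(w-u)$, with $t=1/(2\beta\gamma)$. Lemma 2.3(1) gives

$$|\langle H^z(u),u-w\rangle|\le\frac\beta t\big(e(z,u)+\gamma t^2e(w,u)\big)=2\beta^2\gamma\,e(z,u)+\tfrac12e(w,u).$$

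Since $\lambda=4\Gamma\Lambda$, the terms in $e(w,u)$ cancel. The remaining coefficient is $\Gamma\Lambda+2\beta^2\gamma\lambda\le\sigma$. ∎

**Proof of Theorem 3.3.** After translating and subtracting a rigid field, assume $X_0=0$, $P(0)=0$ and $W_P(0)=0$. Write

$$\langle P(x),y\rangle=\sum_{r=2}^{p+1}T_r(x,\dots,x,y),\qquad q(x)=e_P(x,0)=\sum_{r=2}^{p+1}T_r(x,\dots,x),$$

where $T_r$ is $r$-linear and symmetric in its first $r-1$ arguments.

*Step 1: bounding the multilinear forms.* Consider the finite-dimensional space of polynomial maps $G:\mathbb R^r\to\mathbb R^r$ of degree at most $p$ with $G(0)=0$ and $W_G(0)=0$. On this space,

$$\max_{\xi,\xi'\in[-1,1]^r}|e_G(\xi,\xi')|$$

is a norm. Indeed, if it vanishes then $e_G\equiv0$, so $\langle G(\xi),\xi'\rangle=-\langle G(\xi'),\xi\rangle$. This makes $G$ linear and skew, hence zero.

Take $G(\xi)=V^\top P(V\xi)$ with $V=[x_1\cdots x_r]$. By Lemmas 2.2 and 2.3(4), its norm is at most $C\sum_jq(x_j)$. The number

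$$T_r(x_1,\dots,x_r)=\frac{\partial_1\cdots\partial_{r-1}G_r(0)}{(r-1)!}$$

is a fixed linear functional of $G$. Therefore $|T_r(x_1,\dots,x_r)|\le C\sum_jq(x_j)$, with $C$ independent of $d$.

In particular, $q(x/\eta)\le C\eta^{-p-1}q(x)$ for $\eta\in(0,1]$. Applying the bound with $x_i/\eta$ in place of $x_i$ gives, for every $i$,

$$|T_r(x_1,\dots,x_r)|\le C\Big(\eta^{-p}q(x_i)+\eta\sum_{j\ne i}q(x_j)\Big). \tag{6}$$

*Step 2: a norm on weights.* Call $w:[n]^r\to\mathbb R$ *elementary* if $w(k)=\prod_{j=1}^rt^j_{k_j}$ with $t^1,\dots,t^r\in[-1,1]^n$. For general $w$, let $\|w\|$ be the least sum of absolute coefficients in an expansion into elementary weights. This norm is submultiplicative under pointwise products. It does not increase when one variable is substituted for another.

For any function $f$ on $[n]$, we have $\mathbf 1[f(k_i)=f(k_j)]=\mathbb E\,\varepsilon_{f(k_i)}\varepsilon_{f(k_j)}$ for independent random signs $\varepsilon$. So this indicator has norm at most $1$.

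Write the indices with $\ell=\lceil\log_2(2n)\rceil$ binary digits. Then $k_i<k_j$ exactly when there is a position at which $k_i$ has digit $0$, $k_j$ has digit $1$, and all earlier digits agree. That position is unique, so $\|\mathbf 1[k_i<k_j]\|\le\ell$.

For nonempty $I\subseteq[r]$, let $\Omega_I$ be the set of tuples whose maximum is attained exactly at the positions in $I$. Its indicator is a product of the indicators above, so $\|\mathbf 1_{\Omega_I}\|\le\ell^r$. Let $\Omega=\bigcup_{|I|\ge2}\Omega_I$.

*Step 3: removing one index.* We claim that every weight $w$ agrees on $\Omega$ with a finite sum $\sum g$, where each $g$ is independent of some variable and $\sum\|g\|\le C\ell^c\|w\|$.

Process the sets $I$ with $|I|\ge2$ in order of nonincreasing size, and maintain a remainder $w'$, initially $w$. At $I$, choose distinct $i,i'\in I$. Let $g$ be the weight $w'\mathbf 1_{\Omega_I}$ with $k_{i'}$ substituted for $k_i$, and subtract $g$ from $w'$.

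The weight $g$ is independent of $k_i$. It equals the old remainder on $\Omega_I$, and its norm is at most $\ell^r$ times that of the old remainder. If $g(k)\ne0$, then the maximum of $(k_j)_{j\ne i}$ is attained exactly on $I\setminus\{i\}$. Thus $g$ is supported on

$$\Omega_I\cup\Omega_{I\setminus\{i\}}\cup\Omega_{\{i\}} .$$

The last two index sets are smaller than $I$. So the new remainder vanishes on $\Omega_I$ and on every set processed earlier. There are fewer than $2^r$ steps, and each multiplies the norm of the remainder by at most $1+\ell^r$. This proves the claim.

*Step 4: absorption.* Let $\Delta_k=X_k-X_{k-1}$, and define

$$J_r(w)=\sum_{k\in[n]^r}w(k)\,\mathbb E\,T_r(\Delta_{k_1},\dots,\Delta_{k_r}),\qquad U=\max_{t\in[-1,1]^n}\mathbb E\,q\Big(\sum_kt_k\Delta_k\Big).$$

If the largest entry of $k$ occurs only once, conditioning on the past shows that its term vanishes. So $J_r(w)$ depends only on the restriction of $w$ to $\Omega$.

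A weight $g$ independent of $k_i$ expands into elementary weights with $t^i\equiv1$, with coefficients of total size at most $\|g\|$. To see this, set $k_i=1$ in an optimal expansion. For such an elementary weight, $J_r$ equals $\mathbb E\,T_r(Y_1,\dots,Y_r)$, where $Y_j=\sum_kt^j_k\Delta_k$ and $Y_i=X_n$. Step 3 and (6) now give, for every $w$,

$$|J_r(w)|\le C\ell^c\|w\|\,\big(\eta^{-p}\,\mathbb E\,q(X_n)+\eta U\big). \tag{7}$$

Take $w(k)=\prod_jt_{k_j}$ for a vector $t$ attaining $U$, and sum over $r$. This gives $U\le C\ell^c(\eta^{-p}\mathbb E\,q(X_n)+\eta U)$. Choosing $\eta=1/(2C\ell^c)$ and renaming the constants yields

$$U\le C\ell^c\,\mathbb E\,q(X_n).$$

Finally,

$$\mathbb E\sum_ke_P(X_k,X_{k-1})=\sum_rJ_r(w_r),\qquad w_r(k)=\prod_{j<r}\mathbf 1[k_j\le k_r]-\prod_{j<r}\mathbf 1[k_j<k_r].$$

Since $\|w_r\|\le2(\ell+1)^r$, inequality (7) with $\eta=1$ and the bound on $U$ complete the proof. ∎

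**Proof of Corollary 3.4.** Sums of potentials for $\nabla\phi$ and for $P$ are potentials for $H$, so we treat the two terms separately.

*The gradient term.* Every $C^2$ function $f$ on $[0,1]$ satisfies

$$\tfrac12(f(0)+f(1))-f(\tfrac12)=\tfrac12\int_0^1\min(t,1-t)f''(t)\,dt .$$

Suppose that $G$ is $\gamma$-regular and that $u^\top\nabla^2\chi\,u\ge u^\top\nabla G\,u$ everywhere, for all $u$. By Lemma 2.3(5), the constant sequence $\psi_k=16\gamma\chi$ then satisfies (4) for $e_G$. For $G=\nabla\phi$, take $\chi=\omega_{\nabla\phi}(\cdot,z_0)$, which lies between $0$ and $e_{\nabla\phi}(\cdot,z_0)$.

*Degree at most three.* Expand $P$ at $z_0$ into forms $T_r$ as above, and put

$$\chi(z_0+v)=\tfrac14e_P(z_0+v,z_0-v)=T_2(v,v)+T_4(v,v,v,v).$$

Lemma 2.3(2) gives $0\le\chi\le\Gamma e_P(\cdot,z_0)$. Differentiating twice,

$$u^\top\nabla^2\chi(z_0+v)u=u^\top\nabla P(z_0+v)u+u^\top\nabla P(z_0-v)u+6T_4(u,u,v,v).$$

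The second term is nonnegative by monotonicity. So is the third, which equals $2\lim_{t\to\infty}t^{-2}v^\top\nabla P(z_0+tu)v$. The preceding criterion therefore applies with $G=P$.

*General degree.* Let $q=e_P(\cdot,z_0)$ and $\psi_K=Aq$. Define backwards

$$\psi_{k-1}(x)=\min\Big\{\tfrac12(\psi_k(u)+\psi_k(v))-e_P(u,v):\ u,v\in\mathcal Z,\ u+v=2x\Big\}.$$

By compactness and induction, the minima are attained and the functions are bounded and lower semicontinuous. Condition (4) holds by construction, so it remains to show $\psi_0\ge0$.

Start at $X_0=x$, and at each step move to one of the two minimizing points with equal probability. This defines a martingale. By Lemma 2.3(2),

$$\psi_0(x)=\mathbb E\Big[Aq(X_K)-\sum_ke_P(X_k,2X_{k-1}-X_k)\Big]\ge A\,\mathbb E\,q(X_K)-\Gamma\,\mathbb E\sum_ke_P(X_k,X_{k-1}).$$

Let $\varepsilon$ be an independent random sign. Apply Theorem 3.3 to the martingale

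$$z_0,\quad z_0+\varepsilon(X_0-z_0),\quad\dots,\quad z_0+\varepsilon(X_K-z_0).$$

On the left of that inequality keep only the event $\varepsilon=1$, and on the right use Lemma 2.3(2). This gives

$$\mathbb E\sum_ke_P(X_k,X_{k-1})\le2\Gamma C\log^c(2K+2)\,\mathbb E\,q(X_K).$$

Hence $\psi_0\ge0$ for $A=2\Gamma^2C\log^c(2K+2)$. ∎

**Proof of Theorem 3.5.** Define the affine functions $l_k(u)=\sum_{j\le k}\langle F(w_j),w_j-u\rangle$. We show by induction that $l_k\le\sigma\psi_k$ on $\mathcal Z$. The case $k=0$ is $\psi_0\ge0$.

The point $z_k$ maximizes $\Psi=l_{k-1}-\sigma\psi_k$. By Lemma 3.1 and (4),

$$
\begin{aligned}
l_k(u)-\sigma\psi_k(u)&\le\Psi(u)+\sigma e(u,z_k)\\
&\le\tfrac12\big(\Psi(u)+\Psi(z_k)\big)+\sigma e(u,z_k)\\
&\le(l_{k-1}-\sigma\psi_{k-1})\Big(\frac{u+z_k}2\Big)\le0 .
\end{aligned}
$$

Monotonicity of $F$ now gives

$$K\langle F(u),z_{\rm out}-u\rangle\le l_K(u)\le\sigma A\,e(u,z_0).$$

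Since $\sigma\le CLN$, Corollary 3.4 yields the first bound.

For the second, choose $K=O(\kappa N\log^c(2+\kappa N))$ so that $\sigma A/K\le m/(4\Gamma^2)$. With $u=(z_{\rm out}+z^*)/2$,

$$m\,e(u,z^*)\le\langle F(u),u-z^*\rangle=\langle F(u),z_{\rm out}-u\rangle\le\frac m{4\Gamma}\big(e(u,z^*)+e(z_0,z^*)\big).$$

Thus $e(u,z^*)\le e(z_0,z^*)/(2\Gamma)$. Lemma 2.3(2) gives $e(z_{\rm out},z^*)\le\frac12e(z_0,z^*)$, so $\lceil\log_2(1/\epsilon)\rceil$ runs suffice. ∎

**Proof of Theorem 3.6.** Let $F_j=F+(m_j-m)H$, so that $e_{F_j}\ge m_je$. We prove by downward induction on $j$ that, for every rigid $R$ and every $x\in\mathcal Z$,

$$e(\mathrm{Solve}(j,R,x),z)\le\theta\,e(x,z),\qquad\text{where }z=\mathrm{Sol}(F_j+R).$$

Put $G=-F^x$ if $j=J$, and $G=(m_{j+1}-m_j)H^x=(\tau m_j/\beta)H^x$ otherwise. Let $y=\mathrm{Sol}(F_j+R+G)$. Adding the VIs for $y$ and $z$, and using (2) or (3), gives

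$$m_je(y,z)\le\langle G(y),z-y\rangle\le\tau m_j\big(e(x,y)+e(y,z)\big)\le\tau\Gamma m_j\big(e(x,z)+2e(y,z)\big).$$

Since $2\tau\Gamma=\theta\le\frac12$, we obtain $e(y,z)\le\theta e(x,z)$. For $j=J$ the algorithm returns $y$, which proves the base case.

For $j<J$, the point $y$ is the exact solution of the problem passed to the inner call. By induction, the output $x'$ of that call satisfies

$$e(x',y)\le\theta e(x,y)\le2\Gamma\theta\,e(x,z).$$

Lemma 2.3(3) gives $e(x',z)\le3\Gamma^2\theta\,e(x,z)$. Two calls therefore contract by $9\Gamma^4\theta^2=\theta$.

The recursion has $2^J$ leaves. Each uses one value, one Jacobian and one VI, and $J=O_{\gamma,\beta}(\log(2+\kappa N))$. ∎

## C Proofs for Section 4

**Proof of Corollary 4.1.** Monotonicity of $\Phi$ at $z\pm2h$ and Taylor's theorem give

$$0\le u^\top Su\pm2\langle\nabla^2\Phi(z)[h,u],u\rangle+2L_3\|h\|^2\|u\|^2 .$$

Since $M\ge2L_3$,

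$$|u^\top(\nabla F(h)-\nabla H(h))u|\le\tfrac12u^\top Su+L_3\|h\|^2\|u\|^2\le\tfrac12u^\top\nabla H(h)u .$$

Thus (1) holds with $m=\frac12$ and $L=\frac32$. Both operators are cubic, and $H$ is a strictly monotone gradient. Theorem 3.5 applies with $P=0$ and with $\gamma$, $N$ and $\kappa$ absolute constants. The potential is a multiple of $\omega_H(\cdot,h_0)$, so both updates of Algorithm 1 have the stated form. ∎

## D Proofs for Section 5

**Proof of Theorem 5.3.** *Construction.* Fix a smooth function $\chi$ with $\chi(s)=s$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$. For $\delta>0$, put

$$g(s,t)=st-\delta^2\chi(s/\delta)\chi(t/\delta).$$

Then $g=0$ when $|s|,|t|\le\delta$, and $g=st$ when $|s|\ge2\delta$. For an absolute constant $C_0\ge1$, we have $|g_{ss}|\le C_0\mathbf 1[|s|\le2\delta]$, and symmetrically for $g_{tt}$.

Let $n\le d/2$ be even. Choose distinct coordinates $\pi_1,\dots,\pi_n$ uniformly at random, with the odd-numbered ones in the $x$ block and the even-numbered ones in the $y$ block. Let $a=n^{-1/r}$. In each case below we choose $\delta<a/2$ and an increasing function $h$ with a zero $s_0<a$.

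Put $b_k=(n-k)h(a)/a$. With $\mathbf e_i$ denoting the coordinate vectors, define

$$F(z)=(h(z_i))_i-b_0a\,\mathbf e_{\pi_1}+\sum_{k=1}^{n-1}b_k\Big(g_s(z_{\pi_k},z_{\pi_{k+1}})\,\mathbf e_{\pi_k}-g_t(z_{\pi_k},z_{\pi_{k+1}})\,\mathbf e_{\pi_{k+1}}\Big).$$

We call the $k$th summand *link $k$*. It is the min-max operator of $(-1)^{k+1}b_kg(z_{\pi_k},z_{\pi_{k+1}})$, so $F$ is a min-max operator.

Let $z^*$ equal $a$ on the chosen coordinates and $s_0$ elsewhere. Since $h(a)+(b_k-b_{k-1})a=0$ and $b_n=0$, we have $F(z^*)=0$. The Jacobian of the sum of the links has a diagonal symmetric part, whose $i$th entry has absolute value at most

$$2C_0b_0\,\mathbf 1[|z_i|\le2\delta]. \tag{8}$$

*Parameters.*

(a) Take $s_0=1/(2d-n)$ and $h(s)=2\log(s/s_0)$. Then $z^*\in\mathcal Z$ and $b_0\le2n^2\log(2d)$. With $\delta=1/(8C_0n^2\log(2d))$, the quantity (8) is at most $1/z_i$. Integrating along segments gives (1) with $m=1$ and $L=3$.

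(b) Take $s_0=0$ and $h(s)=2|s|^{r-1}\operatorname{sign}s$, so that $z^*\in\mathcal Z$ and $b_0=2n^{2/r}$. Let $\delta=c_rn^{-2/(r(2-r))}$ with $c_r>0$ small. Then (8) is at most $(r-1)|z_i|^{r-2}$, and (1) again holds with $m=1$ and $L=3$.

(c) Take $s_0=0$, $\delta=a/\kappa$ and $2\le n\le\kappa/(24C_0)$. Let $h$ be smooth and odd, with $1\le h'\le\kappa/2$ and $|h''|=O(\kappa/\delta)$. Require $h'=\kappa/2$ on $[-2\delta,2\delta]$ and $h'=1$ outside $[-3\delta,3\delta]$. Then $h(a)\le3a$ and $b_0\le3n$, so (8) is at most $\frac\kappa4\mathbf 1[|z_i|\le2\delta]$. Hence (1) holds with $m=1$ and $L=\kappa$.

The Jacobian of the sum of the links is $O(b_0/\delta)$-Lipschitz, and in (a) we have $|h''|\le32d^2$ on the domain. This gives the stated smoothness bounds.

*Hiding the chain.* We use a randomized form of the resisting-oracle argument [18]. Every point of $\mathcal Z$ has at most $B=2\delta^{-r}$ coordinates of absolute value at least $\delta$. Suppose that

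$$n^2B\le d/2. \tag{9}$$

Consider an algorithm that makes fewer than $n/2$ queries. Pad its queries, and regard its output as query number $n/2$. Simulate it by answering query $t$ with the operator that retains only links $1,\dots,t$. On inconsistent histories, extend the algorithm arbitrarily.

The $t$th simulated query $z^t$ depends only on the random seed and on $\pi_1,\dots,\pi_t$. So for $k>t$,

$$\Pr\big[|z^t_{\pi_k}|\ge\delta\big]\le\frac B{d-n}\le\frac{2B}d .$$

There are at most $n^2/2$ pairs $(t,k)$. By (9), with probability at least $1/2$ none of these events occurs.

In that case every omitted link vanishes near the corresponding query, so the simulation coincides with the true run. The output $z$ then has $|z_{\pi_k}|<\delta<a/2$ for all $k>n/2$. Therefore

$$\|z-z^*\|_r\ge(n/2)^{1/r}\,a/2\ge1/4 .$$

By averaging, some fixed $\pi$ causes failure with probability at least $1/2$.

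It remains to choose $n$ subject to (9).

- In (a), $n^2B=O(n^4\log d)$, so we may take $n=\Omega((d/\log d)^{1/4})$.
- In (b), $n^2B=O_r(n^{(6-2r)/(2-r)})$, so we may take $n=\Omega_r(d^{(2-r)/(6-2r)})$.
- In (c), $n^2B=2n^3\kappa^2\le\kappa^5/2$, so we may take $n=\Omega(\kappa)$. ∎
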